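# Collaborative Filtering Bandits: A Short Regret Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The COFIBA algorithm of Li, Karatzoglou and Gentile recommends content while clustering both users and items. Its regret guarantee was supported by a sketch that relies on an earlier analysis of clustered linear bandits. We give a short, complete proof that uses only scalar tail bounds. The main observation is that an item is cut off from all other items as soon as it tells two users apart, so the item side of the algorithm needs no statistical analysis. The proof makes every term explicit and improves the dependence on the variance of the cluster profile. We also show that no algorithm can make the additive term hidden in the guarantee polynomial in the problem parameters.

## 1. Introduction

A recommender system learns about its users only through the items it shows them. It can learn faster by pooling feedback from users with similar tastes, but users who agree on one item may disagree on the next. Li, Karatzoglou and Gentile [8] model this as a bandit problem in which each item has its own unknown partition of the users. Their algorithm, COFIBA, prunes a graph over the items together with several graphs over the users. Their main theorem bounds its regret in terms of the sizes of the true clusters.

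In this paper, we prove that theorem from first principles. Three observations keep the proof short.

- **Items do not interfere with each other.** Items in one cluster share a user graph, but the sharing ends with the first deletion from that graph. This is a deterministic fact.
- **Exploration comes for free.** The offered items are drawn independently, so they occasionally all coincide, and the algorithm has no choice. This replaces the eigenvalue estimates of the linear theory.
- **An item is recommended only if it is offered.** Counting offers produces the cluster sizes in the bound. This replaces the convergence rates and the maximal inequality used in [8].

The proof consists of Lemma 1 and the three steps following Theorem 1. Section 5.1 covers the other implementations that the pseudocode of [8] allows, and Section 5.2 gives a lower bound.

## 2. Learning Model

There are $n$ users and $d$ items. As in the theorem of [8], the items are the canonical basis vectors of $\mathbb R^d$, and we refer to them by their indices. User $i$ has mean payoff $u_{i,h}\in[-1,1]$ on item $h$.

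The *true clusters* of $h$ are the level sets of $i\mapsto u_{i,h}$. They form a partition $P_h$ with at most $m$ parts, and the means of different parts differ by at least $\gamma\in(0,2]$. If $V$ lies within a true cluster, $u_{V,h}$ denotes its common mean.

Conditioned on the past, round $t$ proceeds as follows. A user $i_t$ is drawn uniformly. A number $c_t\in\{1,\dots,c\}$ is chosen as any function of $i_t$ and the past. Then $c_t$ items are drawn i.i.d. from an unknown distribution $(p_1,\dots,p_d)$ and offered to the learner. The learner recommends one of them, $h_t$, and receives a payoff $a_t\in[-1,1]$ with conditional mean $u_{i_t,h_t}$. The regret is

$$
R_T=\sum_{t=1}^T r_t,\qquad r_t=\max_{h\text{ offered in round }t}u_{i_t,h}-u_{i_t,h_t}\le 2 .
$$

Write

$$
H=\{h:p_h>0\},\qquad p=\min_{h\in H}p_h,\qquad S(h)=\sum_{V\in P_h}\sqrt{|V|},
$$

and let $S$ be $S(h)$ for a random item $h\sim(p_1,\dots,p_d)$. Theorem 1 of [8] asserts that, for suitable parameters and with probability at least $1-\delta$, COFIBA satisfies

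$$
R_T=\widetilde O\left(\Big(\mathbb E[S]+\sqrt{c\sqrt{mn}\,\operatorname{var}(S)}+1\Big)\sqrt{\frac{dT}{n}}\right)\tag{1}
$$

as $T$ grows. Here $\widetilde O$ suppresses logarithmic factors and terms independent of $T$. We use the latter freedom only for additive terms.

## 3. Related Work

The closest work is the sketch in [8], and we know of no later proof of (1). The sketch draws on the analysis of CLUB by Gentile, Li and Zappella [5], which combines the confidence ellipsoids of [1] with lower bounds on the eigenvalues of correlation matrices. We keep the plan of [5]: wait until the wrong edges are gone, then argue by optimism as in [2].

The theorem of [5] cannot simply be quoted here. For a random item $X$ and every unit vector $z$, it requires $(z^\top X)^2$ to have variance at most $\lambda_{\min}^2/(8\log 4c)$, where $\lambda_{\min}$ is the least eigenvalue of $\mathbb E[XX^\top]$. In our setting $\lambda_{\min}\le p$, while the rarest item gives variance $p(1-p)\ge p^2$ whenever $|H|\ge2$.

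In [4], a different algorithm is analyzed for item-dependent clusters. Our count of offers is similar to Lemma 2 there, which also pays a factor $c$. In [10], the variance restriction of [5] is removed at the price of a learning period exponential in $c$; see also the discussion in [9]. Our use of coinciding items is a discrete form of that idea. That occasional free observations lead to very small regret, as in Section 5.1, is known from, e.g., [3]. The lower bound uses a standard testing argument [7]. We have not seen Lemma 1 elsewhere.

## 4. The Algorithm

On canonical basis vectors, all matrices in COFIBA are diagonal, so the algorithm can be written with scalars. For a set $N$ of users, let $\tau_{N,h}(t)$ count the rounds up to $t$ in which $h$ was recommended to a member of $N$. Put

$$
w_{N,h}(t)=\frac{\text{total payoff of those rounds}}{1+\tau_{N,h}(t)},\qquad
\mathrm{CB}_{N,h}(t)=\alpha\sqrt{\frac{\log(t+1)}{1+\tau_{N,h}(t)}},
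$$

and write $i$ for $\{i\}$ in subscripts. We give the two parameters $\alpha,\alpha_2$ of [8] the same value. Say that item $h$ *separates* users $i$ and $j$ in round $t$ if

$$
|w_{i,h}(t)-w_{j,h}(t)|>\mathrm{CB}_{i,h}(t)+\mathrm{CB}_{j,h}(t).\tag{2}
$$

The algorithm keeps a graph over the items, whose components are the *item clusters*. Each item cluster owns a graph over the users. We write $G_h$ for the graph currently owned by the cluster of $h$.

> **Figure 1: COFIBA on canonical basis vectors.**
>
> Start with a connected item graph and one fresh user graph. In round $t$:
>
> 1. *Selection.* For each offered $h$, let $N$ be the component of $i_t$ in $G_h$. Recommend an item maximizing the index
> $$w_{N,h}(t-1)+\alpha\sqrt{\frac{\log(t+1)}{1+\tau_{N,h}(t-1)}},$$
> and observe $a_t$.
> 2. *User update.* Delete from $G_{h_t}$ every edge $(i_t,j)$ whose endpoints $h_t$ separates in round $t$.
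> 3. *Item update.* Delete each item edge $(h_t,\ell)$, unless the users adjacent to $i_t$ in $G_{h_t}$ are exactly those $j\ne i_t$ that $\ell$ does not separate from $i_t$ in round $t$. Give each new item cluster a fresh user graph.

We fix two details. First, when an item cluster splits, the piece containing $h_t$ keeps its graph and the other pieces count as new. Second, every true cluster induces a connected subgraph of a fresh graph. Complete graphs have this property, and it is the property that [8] asks of its sparsified graphs. Section 5.1 proves (1) without either convention.

**Lemma 1.** *On every run, and for every item $h$:*

*(i) once $h$ separates some pair, $G_h$ is not replaced in that round or later;*

*(ii) at the end of each round, every edge that has been deleted from $G_h$ joins two users that $h$ itself has separated.*

*Proof.* Suppose $h$ separates a pair for the first time in round $t$, and call the pair $i,j$. We show by induction on $t$ that $h=h_t$ and that $h$ ends the round isolated in the item graph.

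Inequality (2) fails at time $t-1$ (at time $0$ both sides vanish). Unless round $t$ recommends $h$ to $i$ or $j$, its left side is unchanged and its right side does not decrease. Hence $h=h_t$ and, say, $i=i_t$. After the user update, $j$ is therefore not adjacent to $i_t$ in $G_h$.

Let $\ell$ be adjacent to $h$ in the item graph. Item $\ell$ separated no pair before round $t$, or it would already be isolated. It separates none in round $t$ either, by the previous paragraph and $\ell\ne h_t$. In particular it does not separate $j$ from $i_t$, so the edge $(h,\ell)$ is deleted. This completes the induction.

The recommended item keeps its graph, and a cluster of one item cannot split, which gives (i). An item that deletes an edge is the sole owner of that graph from the end of the round on, which gives (ii). ∎

## 5. Regret Analysis

The following theorem is an explicit form of (1).

**Theorem 1.** *Let $\delta\in(0,1)$, and run COFIBA in the model of Section 2 with $\alpha=\alpha_2=3\sqrt{\log(12nd/\delta)}$. For each $T$, put*

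$$
\beta=\alpha\sqrt{\log(T+1)},\qquad k=\lceil 16\beta^2/\gamma^2\rceil,\qquad L=\lceil n\beta^2/p^{\,c}\rceil .
$$

*With probability at least $1-\delta$, for all $T\ge1$,*

$$
R_T\le 6\beta\sqrt{\min\{c,\log_2T\}\;\mathbb E[S^2]\;\frac{dT}{n}}\;+\;4nd\beta^2+2kL.\tag{3}
$$

*In particular, (1) holds.*

To obtain (1) from (3), note that $\sqrt{\mathbb E[S^2]}\le\mathbb E[S]+\sqrt{\operatorname{var}(S)}$. The last two terms of (3) are of order $nd+np^{-c}\gamma^{-2}$, which is independent of $T$, times logarithmic factors. So the coefficient $c\sqrt{mn}$ in (1) can even be replaced by $1$.

The term $2kL$ pays for learning the clusters and does not involve payoff gaps between items. The leading term reflects the cluster sizes. If each partition has one large cluster and at most $\sqrt n$ singletons, then $S\le2\sqrt n$ and this term is $\widetilde O(\sqrt{dT})$. If all clusters are singletons, then $S=n$ and it is $\widetilde O(\sqrt{dnT})$.

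We use the Azuma–Hoeffding inequality [6] in this form: a martingale with $Z_0=0$ and increments in a fixed interval of length $2$ satisfies $\Pr(|Z_s|>x)\le2e^{-x^2/(2s)}$.

*Proof of Theorem 1.* Let $\lambda_t=\log(12nd\,t^3/\delta)$. Since $\lambda_1>2$ and $\alpha^2=9\lambda_1$, we have $2\lambda_t+1\le\alpha^2\log(t+1)$ for all $t\ge1$. In particular $2\lambda_T+1\le\beta^2$. Throughout, $h$ ranges over $H$.

**Step 1: three tail bounds.**

(A) Let $V$ be a single user or a true cluster of $h$. Let $Z_s$ be the sum of $a_t-u_{V,h}$ over the first $s$ rounds that recommend $h$ to a member of $V$. Each such round is selected before its payoff is seen, so $Z_s$ is a martingale. Thus $|Z_s|\le\sqrt{2s\lambda_s}$, except with probability $2e^{-\lambda_s}$. Suppose this holds for all $s$. For $t\ge1$ and $s=\tau_{V,h}(t)\le t$, the Cauchy–Schwarz inequality gives

$$
|w_{V,h}(t)-u_{V,h}|=\frac{|Z_s-u_{V,h}|}{1+s}\le\frac{\sqrt{2s\lambda_t}+1}{1+s}\le\sqrt{\frac{2\lambda_t+1}{1+s}}\le\mathrm{CB}_{V,h}(t).\tag{4}
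$$

(B) Given the past, with probability at least $p^c/n$ user $i$ arrives and every offered item equals $h$. So $h$ is recommended to $i$ at least once in every $L$ consecutive rounds up to $T$, except with probability $Te^{-Lp^c/n}\le Te^{-\lambda_T}$.

(C) Let $V\in P_h$. Given the past, $h$ is offered to a member of $V$ with probability at most $q=c\,p_h|V|/n$. Hence $\mathbb E\big[2^{\tau_{V,h}(T)}\big]\le(1+q)^T\le e^{qT}$. By Markov's inequality, except with probability $e^{-\lambda_T}$,

$$
\tau_{V,h}(T)\le2(qT+\lambda_T)\le 2c\,p_h|V|\,T/n+\beta^2.
$$

There are at most $2nd$ pairs $(V,h)$ in (A), and at most $nd$ pairs in each of (B) and (C). Summed over all pairs, all $s$ and all $T$, the failure probability is at most

$$
\sum_{t\ge1}6nd\,t\,e^{-\lambda_t}=\sum_{t\ge1}\frac{\delta}{2t^2}<\delta .
$$

Assume from now on that nothing fails. We may also assume $T>kL$ and $|H|\ge2$, since otherwise $R_T\le2kL$. Then $p\le1/2$, so $T>L\ge2^c$, and the minimum in (3) equals $c$.

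**Step 2: the clusters are correct after $kL$ rounds.**

By (4), item $h$ never separates two users in the same true cluster. By Lemma 1(ii), each true cluster of $h$ is therefore connected in $G_h$ at the start of every round.

Now let $u_{i,h}\ne u_{j,h}$. By (B), both users have received $h$ at least $k$ times by round $kL$. Consider the round in which the later of the two receives it for the $k$-th time. Both confidence bounds are then less than $\gamma/4$, so (4) gives

$$
|w_{i,h}-w_{j,h}|>\gamma/2>\mathrm{CB}_{i,h}+\mathrm{CB}_{j,h}.\tag{5}
$$

The edge $(i,j)$ is absent from $G_h$ after this round, and by Lemma 1(i) it never returns. So after round $kL$, the components of $G_h$ are exactly the true clusters of $h$.

**Step 3: summation.**

Let $kL<t\le T$, let $h$ be offered in round $t$, and let $V\in P_h$ contain $i_t$. By Step 2 and (4), the index of $h$ lies between $u_{i_t,h}$ and $u_{i_t,h}+2\beta/\sqrt{1+\tau_{V,h}(t-1)}$. Since $h_t$ has the largest index,

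$$
r_t\le\frac{2\beta}{\sqrt{1+\tau_{V,h_t}(t-1)}},\qquad\text{where } i_t\in V\in P_{h_t}.
$$

Group the rounds by the pair $(V,h_t)$ and use $\sum_{s=1}^{\tau}s^{-1/2}\le2\sqrt\tau$. Together with (C), this gives

$$
R_T-2kL\le4\beta\sum_{h}\sum_{V\in P_h}\sqrt{\tau_{V,h}(T)}\le4\beta\sqrt{\frac{2cT}{n}}\sum_h\sqrt{p_h}\,S(h)+4nd\beta^2 .
$$

Finally, $\sum_h\sqrt{p_h}\,S(h)\le\sqrt{d\,\mathbb E[S^2]}$ by Cauchy–Schwarz, and $4\sqrt2<6$. ∎

### 5.1 Other implementations

The pseudocode of [8] allows any connected graph as a fresh graph, and it does not specify which piece of a split cluster keeps the old graph. In this generality a true cluster may be broken up permanently. The bound (1) still holds, now with an additive term that involves the gaps between items.

Let $\Delta$ be the least positive value of $u_{i,h}-u_{i,h'}$ over users $i$ and items $h,h'\in H$. If there is none, the regret is zero.

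**Proposition 1.** *Allow arbitrary fresh graphs, any rule for deleting item edges, and any assignment of graphs to the pieces of a split. Keep $\alpha,\beta,L$ as in Theorem 1, and let $k=\lceil25\beta^2/\min\{\gamma,\Delta\}^2\rceil$. With probability at least $1-\delta$, we have $R_T\le2(k+d)L$ for all $T$. In particular, (1) holds.*

*Proof.* Step 1 did not use the graphs, so assume (A) and (B). At most $d-1$ rounds contain a split, and in the other rounds no $G_h$ gains an edge. Consider a round $t$ with $(k+1)L<t\le T$ and no split in the preceding $L$ rounds. This leaves out at most $(k+d)L$ rounds, so it suffices to show that $r_t=0$.

During those $L$ rounds, every user receives every $h\in H$, and all counts $\tau_{i,h}$ are at least $k$. By (5), all edges of $G_h$ between different true clusters are deleted. So in round $t$, the component $N$ of $i_t$ in $G_h$ lies within one true cluster.

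Let $\rho=\beta/\sqrt k$. By (A), the noise sum of each $j\in N$ on $h$ is at most $\beta\sqrt{\tau_{j,h}}\le\rho\,\tau_{j,h}$ in absolute value. Summing over $N$ gives

$$
|w_{N,h}-u_{i_t,h}|\le\frac{\rho\,\tau_{N,h}+1}{1+\tau_{N,h}}\le\rho+\frac1k\le2\rho .
$$

The second term of each index lies in $[0,\rho)$. Hence $r_t<5\rho\le\Delta$, which forces $r_t=0$.

Finally, $2(k+d)L$ grows like $\log^2T$. It is therefore at most $\sqrt{dT}$ plus a term independent of $T$. Since $S\ge\sqrt n$, this gives (1). ∎

The same proof covers any user distribution with full support, as claimed in a footnote of [8]. One only replaces $n$, in the definition of $L$, by the inverse of the least user probability.

### 5.2 The additive term

The additive term in (3) is exponential in $c$. The next result shows that no proof of (1) can make it polynomial.

**Proposition 2.** *For an integer $b\ge2$, let $n=b^2$, $d=2b$, $c_t=c=4b$, $p_h=1/d$ and $\gamma=1/(4n)$. For every algorithm and every $T\ge4n^3$, there is an instance with $S\le2b$ and $\operatorname{var}(S)=0$ on which $R_T\ge b\sqrt T/48$ with probability at least $1/12$.*

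On these instances, the expression inside (1) is at most $5\sqrt{bT}$. Take $T$ to be a large fixed power of $b$, and let $b\to\infty$. For fixed $\delta<1/12$, no additive term polynomial in $n,d,c,1/p,1/\gamma$ can then close the gap.

*Proof.* Arrange the users in a $b\times b$ grid, with one item for each row and one for each column. Let $\epsilon=\frac14\sqrt{n/T}\le1/(8n)$, and draw independent uniform signs $\theta_1,\dots,\theta_n$. Payoffs are $\pm1$. User $i$ has mean $i/(2n)+\theta_i\epsilon$ on its row item, $i/(2n)$ on its column item, and $-1$ on all others. Each item has $b$ singleton clusters and one cluster of size $n-b$, with gaps at least $\gamma$. So $S=b+\sqrt{n-b}\le2b$.

Two $\pm1$ variables with means $x,y$ have Kullback–Leibler divergence at most $(x-y)^2/(1-y^2)$. Flipping $\theta_i$ thus costs at most $8\epsilon^2$ per visit of user $i$. By the chain rule, the divergence between the two laws of the history is at most $8\epsilon^2T/n=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

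In each round, independently of the signs and the past, both items of the current user are offered with probability at least $1-2e^{-2}>2/3$. In such a round, the algorithm loses at least $\epsilon$ if it recommends the row item when $\theta_{i_t}=-1$, or fails to when $\theta_{i_t}=1$. By the total variation bound, it makes this mistake with probability at least $1/4$.

So for some choice of signs, the number $M\le T$ of mistakes has $\mathbb E[M]\ge T/6$. Then $M\ge T/12$ with probability at least $1/12$, and in that case $R_T\ge\epsilon T/12=b\sqrt T/48$. ∎

## 6. Conclusions

The regret guarantee of COFIBA follows from one deterministic property of its update rule, three scalar tail bounds, and the usual optimism argument. Recovering the clusters of items plays no part. Indeed, the proof shows that with high probability every item in $H$ with at least two true clusters ends up alone in the item graph, even if other items induce the same partition.

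Like the theorem of [8], our analysis concerns canonical basis vectors. With general features, a payoff on one item moves the estimates for other items, so the proof of Lemma 1 no longer applies. We leave that case open.

## References

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *NIPS*, 2011.

[2] P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

[3] R. Degenne, E. Garcelon, and V. Perchet. Bandits with side observations: Bounded vs. logarithmic regret. In *UAI*, 2018. arXiv:1807.03558.

[4] C. Gentile, S. Li, P. Kar, A. Karatzoglou, G. Zappella, and E. Etrue. On context-dependent clustering of bandits. In *ICML*, 2017. arXiv:1608.03544.

[5] C. Gentile, S. Li, and G. Zappella. Online clustering of bandits. In *ICML*, 2014. arXiv:1401.8257.

[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

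[7] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[8] S. Li, A. Karatzoglou, and C. Gentile. Collaborative filtering bandits. In *SIGIR*, pages 539–548, 2016. arXiv:1502.03473.

[9] Z. Li, M. Liu, X. Dai, and J. C. S. Lui. Demystifying online clustering of bandits: Enhanced exploration under stochastic and smoothed adversarial contexts. In *ICLR*, 2025. arXiv:2501.00891.

[10] Z. Wang, J. Xie, X. Liu, S. Li, and J. C. S. Lui. Online clustering of bandits with misspecified user models. In *NeurIPS*, 2023. arXiv:2310.02717.
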